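# Beating the Pipage Ratio for Matroid-Constrained Coverage in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vertex set covers the hyperedges it meets, and a matroid restricts which sets are allowed. If every hyperedge has at most $k$ vertices, linear programming and pipage rounding give the approximation ratio $\alpha_k=1-(1-1/k)^k$, which is $3/4$ for graphs. We exceed this ratio by a fixed amount, for every matroid, in subexponential time. For all $k\ge2$ and $\beta>0$, there are $\delta>0$ and a deterministic $(\alpha_k+\delta)$-approximation algorithm whose running time is $\exp(r^\beta)$ times a polynomial. Here $r$ is the matroid rank, and the matroid is given by an independence oracle. For graphs the exponent is nearly linear in the gain: the ratio $3/4+\delta$ takes time $\exp(O(r^{O(\delta\log(1/\delta))}))$ times a polynomial. The same time gives $1/2+\delta$ for Max-Cut over the bases of any matroid. The algorithms perform local search with large fractional moves. A fractional exchange lemma and a dual pricing argument control the compensating changes that the matroid forces on each move.

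## 1. Introduction and scope

We are given a weighted hypergraph and a matroid on its vertices, and we want an independent set that meets as much edge weight as possible. Write $f(S)$ for the weight met by $S$ and $\mathrm{OPT}$ for the optimum. If edges have at most $k$ vertices, this is maximum coverage with frequency $k$. Pipage rounding [3, 4] achieves
$$\alpha_k=1-(1-1/k)^k .$$
The case $k=2$, with ratio $3/4$, is matroid-constrained edge coverage [5].

Rezazadeh [1] studied whether pair information improves on $3/4$. That paper rounds a semidefinite lift with gain $1/(4d)$, where $d$ is a covariance rank, and shows that no fixed gain is possible relative to the lift. It leaves open a fixed gain relative to $\mathrm{OPT}$ on all instances. We obtain such a gain in subexponential time, for every $k$.

The argument starts from the instances on which pipage rounding is nearly tight. There the relevant marginals are close to $1/k$, and an optimal basis meets almost every relevant edge exactly once. Moving toward that basis on a set with many internal edges produces a second-order gain. However, the matroid forces a compensating change at unknown places, and this change can cause a loss of the same order. We therefore work at a scale where sets retain a noticeable edge weight but much smaller sets retain almost none. All moves of that scale can be searched in subexponential time. The dual prices of a packing problem then show that the loss is strictly smaller than the gain.

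### 1.1 The guarantees and their limits

Let $r$ be the matroid rank and $L$ the input length. For every $k\ge2$ and $\beta>0$, Theorem 5.1 gives a constant $\delta>0$ and a basis with
$$f(S)\ge(\alpha_k+\delta)\,\mathrm{OPT}\qquad\text{in time}\qquad O_{k,\beta}\big(\exp(r^\beta)L^{O(1)}\big).\tag{1.1}$$
No assumption is made on the matroid, the degrees, or the spectrum.

The gain in (1.1) is very small. For graphs, Theorem 6.1 gives a much better dependence. For an absolute constant $C$ and all sufficiently small $\delta$,
$$f(S)\ge(3/4+\delta)\,\mathrm{OPT}\qquad\text{in time}\qquad \exp\big(O(r^{C\delta\log(1/\delta)})\big)(L/\delta)^{O(1)}.\tag{1.2}$$
Here $\delta$ may depend on the input. The same bound gives the ratio $1/2+\delta$ for Max-Cut over matroid bases. Neither theorem gives a fixed gain in polynomial time.

### 1.2 Relation to established methods

For graphs under a single cardinality constraint, semidefinite programming beats $3/4$ in polynomial time [8, 9]. For general matroids, the fixed improvements known to us take time exponential in $r$. Sellier [6] obtains $1-\varepsilon$ in time $(k/\varepsilon)^{O(r)}L^{O(1)}$. Rezazadeh [2] gives an algorithm for graphs that is exponential in the number of eigenvalues below a negative threshold, and this number can be linear in $r$. For Max-Cut over matroid bases, Makarychev, Pittu, and Vakilian [7] obtain $1/2$.

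Combining a graph decomposition with subspace enumeration [11] is the method of Arora, Barak, and Steurer [10]. Steurer [12] treats sets that retain only a small fraction of their edges. Hopkins, Schramm, and Trevisan [13] use that version to beat $1/2$ for unconstrained Max-Cut with subexponential linear programs. These algorithms solve the pieces independently, which a matroid constraint does not permit.

Several other ingredients are adapted from known arguments. Lemma 3.1 is a fractional form of the partition exchange theorem of Greene and Magnanti [14]. Lemma 4.1 combines the random-walk argument of [10, 12] with Maurey's sampling method, which Barman [15] used for quadratic optimization. Lemma 6.2 uses the IMS localization identity and the spectral-profile argument of Goel, Montenegro, and Tetali [16]. Our contribution is the two approximation theorems and the analysis of the forced compensation on which they rest.

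Section 2 fixes notation, and Section 3 proves the exchange lemma. Section 4 shows how to search moves of small volume. Sections 5 and 6 prove the two theorems. Section 7 treats numerical precision.

## 2. Definitions and standard tools

Both algorithms work inside the base polytope and round once at the end. We define that setting and state the two cited tools.

### 2.1 Matroids and coverage

Let $M$ be a matroid on $V$ with rank function $\rho$ and rank $r\ge1$, given by an independence oracle. Its base polytope $B(M)$ is the convex hull of the basis indicators. A *move at* $z\in B(M)$ is a vector $h$ with $z+h\in B(M)$. Every move lies in $[-1,1]^V$.

Let $H$ be a family of edges with rational weights $w_e\ge0$. Padding with matroid loops, we assume that each edge has exactly $k$ vertices. The coverage function and its multilinear extension are
$$f(S)=\sum_{e\cap S\neq\varnothing}w_e,\qquad F(z)=\sum_{e}w_e\Big(1-\prod_{u\in e}(1-z_u)\Big).$$
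Since $f$ is monotone, some basis is optimal.

Write $z(P)=\sum_{u\in P}z_u$ and $t_+=\max(t,0)$. Products of vectors are coordinatewise. The degree of $u$ is $d_u=\sum_{e\ni u}w_e$. Inner products and norms are weighted by degree:
$$\langle g,h\rangle=\sum_ud_ug_uh_u,\qquad \|h\|_2^2=\langle h,h\rangle,\qquad\|h\|_1=\sum_ud_u|h_u|.$$
We call $\|h\|_1$ the *volume* of $h$. A dot denotes the unweighted inner product.

A *packing* is a finite family $(\lambda_j,\varphi_j)$ with $\lambda_j>0$, $\varphi_j\in[0,1]^V$, and $\sum_j\lambda_j\varphi_j\le\mathbf 1$.

### 2.2 Rounding and convex optimization

**Rounding [3, 4].** Suppose a submodular function, monotone or not, has a multilinear extension $F$ that can be evaluated in polynomial time. Given a rational $z\in B(M)$, a deterministic polynomial-time algorithm finds a basis of value at least $F(z)$.

**Optimization [17].** A linear program over $B(M)$, with explicit additional variables and constraints, can be solved exactly in polynomial time. An explicit concave polynomial of fixed degree can be maximized over $B(M)$ to additive error $\epsilon$, with a feasible rational output, in time polynomial in the input length and $\log(1/\epsilon)$.

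It therefore suffices to find a point of $B(M)$ with large multilinear value.

## 3. Splitting the direction to an optimal basis

The analysis compares a local optimum $z$ with a basis $O$. We split $\mathbf 1_O-z$ into moves whose values on one side of $O$ are prescribed.

Put $y=\mathbf 1_O-z$ and $\bar O=V\setminus O$. Call $\xi\in[0,1]^V$ a *profile* if $\xi y$ is a move at $z$. The profiles form a convex set.

**Lemma 3.1 (Fractional exchange).** *Let $X$ be $O$ or $\bar O$, and let $(\lambda_j,\varphi_j)_{j\ge1}$ be a packing. Put $\lambda_0=1$. There are profiles $\xi_0,\xi_1,\dots$ such that $\xi_j=\varphi_j$ on $X$ for $j\ge1$ and $\sum_{j\ge0}\lambda_j\xi_j=\mathbf 1$.*

*Proof.* Add $\varphi_0=\mathbf 1-\sum_{j\ge1}\lambda_j\varphi_j$ and treat all indices alike. Wherever $y_u=0$, set $\xi_j(u)=\varphi_j(u)$. We make three reductions.

First, each $\varphi_j$ is a convex combination of indicator vectors. By splitting $\lambda_j$ and averaging the resulting profiles, we may assume $\varphi_j=\mathbf 1_{P_j}$.

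Second, write $z=\sum_Bt_B\mathbf 1_B$ as a convex combination of bases, and suppose profiles $\xi_j^B$ work for each $\mathbf 1_B$. At a fixed coordinate $u$, no two of the numbers $\mathbf 1_O(u)-\mathbf 1_B(u)$ have opposite signs. Let $\xi_j(u)$ be the average of the $\xi_j^B(u)$ with weights $t_B|\mathbf 1_O(u)-\mathbf 1_B(u)|$. Then $\xi_jy=\sum_Bt_B\xi^B_j(\mathbf 1_O-\mathbf 1_B)$, so these profiles work for $z$. Hence we may assume $z=\mathbf 1_B$.

Third, contract $B\cap O$ and delete everything outside $B\cup O$. Now $B$ and $O$ are complementary bases. The map $z\mapsto\mathbf 1-z$ passes to the dual matroid, exchanges the roles of $B$ and $O$, and preserves profiles. Hence we may assume $X=O$.

Put $A_j=P_j\cap O$ and
$$K_j=\{\psi\in[0,1]^B:\ \mathbf 1_{A_j}+\mathbf 1_B-\psi\in B(M)\}.$$
We must show $\mathbf 1_B\in\sum_j\lambda_jK_j$. By separation, it suffices to find, for each $c\in\mathbb R^B$, vectors $\psi_j\in K_j$ with $\sum_j\lambda_j\,c\cdot\psi_j\le c(B)$.

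Scan $B$ in decreasing order of $c$ and extend $A_j$ greedily to a basis. Let $Z_j$ be the set of rejected elements, so that $\mathbf 1_{Z_j}\in K_j$. For a prefix $B'$, choose $I\subseteq O$ such that $B'\cup I$ is a basis. Then
$$|Z_j\cap B'|=|A_j|+|B'|-\rho(A_j\cup B')\le|A_j\setminus I|.$$
Thus $\sum_j\lambda_j|Z_j\cap B'|\le|O\setminus I|=|B'|$. Equality holds for $B'=B$, because $|Z_j|=|A_j|$. Summation by parts gives $\sum_j\lambda_jc(Z_j)\le c(B)$. ∎

## 4. Quadratic optimization at a fixed volume

The second-order part of $F$ is an adjacency form. We show that, once very small sets with noticeable internal weight are removed, a subexponential list linearizes this form on all vectors of somewhat larger volume.

In Sections 4 and 5, constants in error terms $O(\cdot)$ depend only on $k$. In this section, $N$ is a large integer and $A\subseteq V$ satisfies
$$|A|\le N^2,\qquad d(A)\le2k^2,\qquad d_u\ge N^{-2}\quad(u\in A).\tag{4.1}$$
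Put $a_{uv}=\frac1{k-1}\sum_{e\ni u,v}w_e$ for $u\ne v$, and $a_{uu}=0$. Then $\sum_va_{uv}=d_u$. For $U\subseteq A$, define
$$(W_Uh)_u=\frac1{d_u}\sum_{v\in U}a_{uv}h_v\quad(u\in U),\qquad q_U(h)=\sum_{u,v\in U}a_{uv}h_uh_v=\langle h,W_Uh\rangle .$$
Vectors are restricted to $U$ or extended by zero as needed. The operator $W_U$ is self-adjoint and entrywise nonnegative, and it contracts the $1$-, $2$-, and $\infty$-norms. Hence, for vectors on $U$,
$$|q_U(h)|\le\|h\|_2^2\le\|h\|_1/N\qquad\text{if }\|h\|_1\le N^{-3},\tag{4.2}$$
$$q_U(\varphi)-q_U(\varphi')\le2\|\varphi-\varphi'\|_1\qquad\text{if }0\le\varphi'\le\varphi\le\mathbf 1.\tag{4.3}$$

### 4.1 A short list of linearizations

A random walk that fails to spread reveals a removable set. If every walk spreads, a small sample approximates the action of $W_U$.

**Lemma 4.1 (Removal and enumeration).** *Fix rationals $b,\eta\in(0,1)$ with $1/b$ an integer. There is a rational $\nu=\nu(b,\eta)\in(0,1)$ such that the following holds for large $N$ and $N^{-3}\le s\le N$.*

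1. *In polynomial time, one can remove from $A$ disjoint sets $P$, each with $d(P)\le s$ and $q_A(\mathbf 1_P)\ge\nu\,d(P)$, leaving a set $U$ that satisfies part 2.*
2. *One can list a set $\Theta$ of at most $\exp(N^{5b})$ vectors, in polynomial time per vector, such that every $h\in[-1,1]^U$ with $\|h\|_1\le sN^{2b}$ satisfies $\|W_Uh-\theta\|_2^2\le\eta^2\|h\|_1$ for some $\theta\in\Theta$.*

*Proof.* Put $\epsilon=\eta/2$, $\tau=\epsilon^{2/b}$, $\nu=\tau^4/32$, and $\Lambda=64/(\tau^4s)$. Let $T$ be the least integer with $\tau^T\le N^{-2}$. Then $\epsilon^{-T}\le N^b/\epsilon$. Start with $U=A$, write $W=W_U$, and let $\chi_v=\mathbf 1_{\{v\}}/d_v$.

*Removal.* Suppose $\|W^T\chi_v\|_2^2>\Lambda$ for some $v\in U$. We have $\|\chi_v\|_2^2\le N^2$ and $\Lambda>N^{-2}$. So some $g=W^i\chi_v$ with $i<T$ satisfies $\|Wg\|_2\ge\tau\|g\|_2$. Also $g\ge0$, $\|g\|_1\le1$, and $\|g\|_2^2>\Lambda$. The vector $g'=g+Wg$ satisfies
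$$q_U(g')\ge2\|Wg\|_2^2\ge2\tau^2\|g\|_2^2,\qquad\|g'\|_2\le2\|g\|_2,\qquad\|g'\|_1\le2 .$$
Obtain $\psi$ from $g'$ by setting to zero all entries below $\tau^4\|g\|_2^2/32$. Its support has volume at most $64/(\tau^4\Lambda)=s$, and $\|g'-\psi\|_2\le\tau^2\|g\|_2/4$. Therefore
$$q_U(\psi)\ge q_U(g')-2\|g'\|_2\|g'-\psi\|_2\ge\tau^2\|g\|_2^2\ge\tfrac14\tau^2\|\psi\|_2^2 .$$
In particular $\psi\ne0$. Write $\psi_u\psi_v$ as the product of the minimum and the maximum. Cauchy–Schwarz gives
$$\sum_{u,v}a_{uv}\min(\psi_u,\psi_v)^2\ge\frac{q_U(\psi)^2}{2\|\psi\|_2^2}\ge\nu\|\psi\|_2^2 .$$
Integrating over the level sets $P=\{\psi^2>t\}$, we find a nonempty one with $q_U(\mathbf 1_P)\ge\nu\,d(P)$. Remove it from $U$ and repeat. At the end, $\|W^T\chi_v\|_2^2\le\Lambda$ for all $v\in U$.

*Enumeration.* By (4.2), $\theta=0$ works when $\|h\|_1\le N^{-3}$. Otherwise choose a power of two $\omega$ with $\|h\|_1\le\omega<2\|h\|_1$. Consider the random vector that equals $\omega\operatorname{sgn}(h_v)\chi_v$ with probability $d_v|h_v|/\omega$ and is zero with the remaining probability. Its mean is $h$. A variance calculation shows that some average $\hat h$ of $m$ samples satisfies
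$$\|W^T(h-\hat h)\|_2^2\le\omega\Lambda\|h\|_1/m .$$
Let $J(t)=t^{2T+1}/(t^{2T}+\epsilon^{2T})$. On $[-1,1]$ we have $|J(t)-t|\le\epsilon$ and $|J(t)|\le\epsilon^{-T}|t|^T$. Thus $\theta=J(W)\hat h$ satisfies
$$\|Wh-\theta\|_2\le\big(\epsilon+\epsilon^{-T}\sqrt{\omega\Lambda/m}\,\big)\|h\|_1^{1/2}.$$
The bracket is at most $\eta$ for $m=\lceil128N^{4b}/(\tau\epsilon)^4\rceil$. There are $O(\log N)(2|A|+1)^m$ possible vectors $\hat h$, which is less than $\exp(N^{5b})$ for large $N$. ∎

To use the list in linear programs, define the convex piecewise linear function
$$\operatorname{err}_\theta(h)=\sum_{u\in U}d_u\Big(\eta|h_u|+\big(|(W_Uh-\theta)_u|-\eta\big)_+\Big).$$
For every $h\in[-1,1]^U$,
$$|q_U(h)-\langle\theta,h\rangle|\le\operatorname{err}_\theta(h)\qquad\text{for all }\theta\in\Theta,\tag{4.4}$$
$$\min_{\theta\in\Theta}\operatorname{err}_\theta(h)\le2\eta\|h\|_1\qquad\text{if }\|h\|_1\le sN^{2b}.\tag{4.5}$$
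The first inequality holds coordinatewise. The second uses $(|t|-\eta)_+\le t^2/(4\eta)$.

### 4.2 Packings and prices

We next measure how much edge weight fits inside pieces of a given volume. Let $\mathcal K_U(t)=\{\varphi\in[0,1]^U:\|\varphi\|_1\le t\}$. The *value* of a packing is $\sum_j\lambda_jq_U(\varphi_j)$. Let $R_U(t)$ be the supremum of this value over packings from $\mathcal K_U(t)$. It is nondecreasing in $t$, and (4.3) gives
$$R_A(t)-2d(A\setminus U)\le R_U(t)\le R_A(t)\le2k^2.\tag{4.6}$$

**Lemma 4.2 (Packing duality).** *Let $U$ and $\Theta$ come from Lemma 4.1, and let $t\le sN^{2b}$. In time polynomial in $|\Theta|$, $N$, and $L$, one can find:*

1. *a packing from $\mathcal K_U(t)$ of value at least $R_U(t)-O(\eta)$, with $\sum_j\lambda_j=O(N^3)$;*
2. *a price vector $\pi\in[0,2]^U$ with $\|\pi\|_1\le R_U(t)+O(\eta)$ and $q_U(\varphi)\le\langle\pi,\varphi\rangle$ for all $\varphi\in\mathcal K_U(t)$.*

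*Proof.* Maximize
$$\sum_{\theta\in\Theta}\lambda_\theta\big(\langle\theta,\varphi_\theta\rangle-\operatorname{err}_\theta(\varphi_\theta)\big)$$
subject to $\lambda_\theta\ge0$, $\varphi_\theta\in\mathcal K_U(t)$, and $\sum_\theta\lambda_\theta\varphi_\theta\le\mathbf 1$. In the variables $\lambda_\theta$ and $\lambda_\theta\varphi_\theta$, this is a linear program. By (4.4), its optimum $R'$ is at most the value of its optimal packing. In particular $R'\le R_U(t)$.

The objective and all constraints other than the last are homogeneous. Duality therefore gives $\pi'\ge0$ with $\|\pi'\|_1=R'$ and
$$\langle\theta,\varphi\rangle-\operatorname{err}_\theta(\varphi)\le\langle\pi',\varphi\rangle\qquad(\theta\in\Theta,\ \varphi\in\mathcal K_U(t)).$$
By (4.4) and (4.5), $q_U(\varphi)\le\langle\pi'+4\eta\mathbf 1,\varphi\rangle$ on $\mathcal K_U(t)$. Summing over a packing gives $R_U(t)\le R'+O(\eta)$.

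Take $\pi=\min(\pi'+4\eta\mathbf 1,2)$. The price inequality still holds: set the capped coordinates of $\varphi$ to zero and apply (4.3). Finally, discard the members of the packing with volume below $N^{-3}$. By (4.2), this loses $O(1/N)$. The remaining weights sum to at most $N^3d(U)$. ∎

## 5. The subexponential approximation theorem

We state the guarantee and the algorithm first. We then assume that the algorithm fails and show that its local search could not have stopped.

**Theorem 5.1 (A fixed gain at every frequency).** *For every integer $k\ge2$ and every $\beta>0$, there are $\delta>0$ and a deterministic algorithm with the following property. Given a matroid of rank $r$ and a weighted hypergraph with edges of size at most $k$, it returns a basis $S$ with $f(S)\ge(\alpha_k+\delta)\mathrm{OPT}$ in time $O_{k,\beta}(\exp(r^\beta)L^{O(1)})$.*

### 5.1 The algorithm

The starting point maximizes a concave lower bound on $F$. Assume $\mathrm{OPT}>0$, write $\alpha=\alpha_k$, and put
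$$\gamma(t)=1-(1-t/k)^k,\qquad G(z)=\sum_ew_e\gamma(z(e)).$$
On $[0,k]$, the function $\gamma$ is increasing and strictly concave, with $\gamma(t)\ge\alpha\min(1,t)$ and $\gamma(t)\ge t/k$. The arithmetic–geometric mean inequality gives $F\ge G$ edge by edge. Equality on an edge requires all its coordinates to be equal.

Choose the parameters in the following order.

- Take $b<\min(1,\beta/5)$ with $1/b$ a positive integer, and put $m=4/b$.
- Take a small rational $\eta_0>0$ depending only on $k$. Put $\eta_{i+1}=(\nu(b,\eta_i)\,\eta_i)^2$ for $0\le i<m$.
- Take $\delta$ sufficiently small in terms of these constants, and then $N_0\ge1/\delta$ sufficiently large.
- Let $N\ge\max(r,N_0)$ be the least integer for which $N^b$ is an integer. Put $s_i=N^{1-ib}$ for $0\le i\le m$.

For the point $x$, accuracy $\eta$, and set $U$ chosen in the algorithm, define
$$\kappa=\tfrac{k-1}2(1-1/k)^{k-2},\qquad\zeta=2^{-k-1}\eta,$$
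$$c(h)=\eta\|h\|_1+2^{k+1}\|h\mathbf 1_{V\setminus U}\|_1,\qquad\Phi(z)=\frac{\nabla F(x)\cdot(z-x)}{\kappa\zeta}-q_U(z-x).$$
The potential $\Phi$ is a second-order model of $F$ near $x$, and the cost $c$ pays for its error.

> **Algorithm 1: balance tests and large-move local search**
>
> 1. Find $x\in B(M)$ with $G(x)\ge(1-\delta)\max_{B(M)}G$. Scale the weights so that $G(x)=\alpha$. Record $x$. Put $A=\{u:x_u\ge1/(2k),\ d_u\ge N^{-2}\}$.
> 2. For each $0\le i<m$, apply Lemma 4.1 with $\eta=\eta_i$ and $s=s_{i+1}$ to obtain $U$ and $\Theta$. Perform Steps 3 and 4 for this $i$.
> 3. For each $t=s_i\eta^{-l}$ with $0\le l\le\lceil2k^2/\eta\rceil$, compute the packing and the prices $\pi$ of Lemma 4.2. Put $p=\sum_j\lambda_j\varphi_j\,(W_U\varphi_j)$. Record a maximizer and a minimizer of each of $\langle p,z\rangle$ and $\langle\pi,z\rangle$ over
> $$\mathcal P=\Big\{z\in B(M):\sum_ew_e\min(1,z(e))\ge1-2\delta\Big\},$$
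> unless $\mathcal P$ is empty.
> 4. Start at $z=x$. While some $\theta\in\Theta$ and some move $h$ at $z$ satisfy
> $$\nabla\Phi(z)\cdot h-\langle\theta,h\rangle-\operatorname{err}_\theta(h)-2c(h)\ge N^{-8},$$
> replace $z$ by $z+h$. At the end, record $x+\zeta(z-x)$.
> 5. Round the recorded point with the largest value of $F$.

Every $z\in B(M)$ has $\|z\|_1\le kG(z)\le k$. Also $|A|\le2kr$. Hence (4.1) holds. Each $t$ in Step 3 is at most $s_iN^b=s_{i+1}N^{2b}$, as Lemma 4.2 requires.

Each iteration of Step 4 solves one linear program per $\theta$. By (4.4), an accepted move raises $\Phi$ by at least $2c(h)+N^{-8}$. Since $\Phi$ is bounded by a constant, there are $O_{k,\beta}(N^8)$ iterations. The total time is $\exp(O(N^{5b}))L^{O(1)}$, which is within the stated bound.

### 5.2 Rigidity near the pipage ratio

Fix an optimal basis $O$. For the rest of this section, assume toward a contradiction that
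$$F(z)<(\alpha+\delta)\mathrm{OPT}\quad\text{for every recorded point }z.\tag{5.1}$$
We write $o(1)$ for a quantity that tends to zero with $\delta$, uniformly over instances, when $k$, $b$, and the $\eta_i$ are fixed. In particular $1/N=o(1)$.

We have $\alpha\,\mathrm{OPT}\le G(\mathbf 1_O)\le\alpha/(1-\delta)$ and $\alpha\le F(x)$. With (5.1), these give $|\mathrm{OPT}-1|\le2\delta$. Thus $\mathbf 1_O\in\mathcal P$. Let $H_1$ be the set of edges that meet $O$ exactly once, and $H_2$ the set that meet it at least twice. Since $G(\mathbf 1_O)\ge\alpha\,\mathrm{OPT}+(\gamma(2)-\alpha)w(H_2)$,
$$w(H_2)=O(\delta),\qquad w(H_1)=1+O(\delta).\tag{5.2}$$

Failure forces all the points recorded in Steps 1 and 3 to be nearly equal.

**Lemma 5.2 (Rigidity).** *Every point $z$ recorded in Step 1 or Step 3 satisfies*
$$\sum_{e\in H_1}w_e\sum_{u\in e}|z_u-1/k|+\sum_{e\notin H_1}w_ez(e)=o(1)\tag{5.3}$$
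*and $\|z-\mathbf 1_A/k\|_1=o(1)$. The edges of $H_1$ not contained in $A$ have weight $o(1)$, and so do the edges outside $H_1$ that meet $A$. Moreover,*
$$d(O\setminus A)=o(1),\qquad\nabla F(x)\cdot(\mathbf 1_O-x)=o(1).$$

*Proof.* The numbers $F(z)$, $G(z)$, $G(\mathbf 1_O)$, and $\max G$ are all $\alpha+O(\delta)$. Hence
$$\big[F(z)-G(z)\big]+\Big[G\Big(\frac{z+\mathbf 1_O}2\Big)-\frac{G(z)+G(\mathbf 1_O)}2\Big]=O(\delta).$$
Every edge contributes nonnegatively to both brackets. An edge of $H_1$ contributes $w_e$ times a fixed continuous function on $[0,1]^k$. This function vanishes only when all coordinates are equal and sum to one. By compactness and (5.2), the first sum in (5.3) is $o(1)$. Thus $H_1$ contributes $\alpha+o(1)$ to $G(z)$, and the other edges contribute $o(1)$. The bound $\gamma(t)\ge t/k$ completes the proof of (5.3).

Apply (5.3) to $x$. The vertices excluded from $A$ only by the degree condition have total volume at most $2kr/N^2=o(1)$. This gives both assertions about edge weights. Summing edge by edge then gives $\|z-\mathbf 1_A/k\|_1=o(1)$. Together with (5.2), it also gives $d(O\setminus A)=o(1)$.

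An edge contributes $w_e\sum_{u\in e}(\mathbf 1_O(u)-x_u)\prod_{v\in e\setminus\{u\}}(1-x_v)$ to the directional derivative. For $e\in H_1$, this expression is Lipschitz in $x$ and vanishes when all coordinates equal $1/k$. For an edge missing $O$, its absolute value is at most $w_ex(e)$. The last assertion follows from (5.2) and (5.3). ∎

The vectors $p$ and $\pi$ of Step 3 lie in $[0,2]^U$. Since $\mathbf 1_O\in\mathcal P$, their inner products with $\mathbf 1_O$ lie between the recorded minimum and maximum. Lemma 5.2 therefore gives the balance relations
$$\langle p,\mathbf 1_O\rangle=\|p\|_1/k+o(1),\qquad\langle\pi,\mathbf 1_O\rangle=\|\pi\|_1/k+o(1).\tag{5.4}$$

### 5.3 A stable scale

We need a scale at which the packing value is noticeable and larger pieces add little to it. The prices for the larger pieces will then bound the compensation.

**Lemma 5.3 (Choice of scale).** *For some $i$, with $\eta=\eta_i$, we have $d(A\setminus U)\le\eta$, and Step 3 uses two volumes $t$ and $t/\eta$ with the following property. The value $R$ of the packing at volume $t$ and the price vector $\pi$ at volume $t/\eta$ satisfy*
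$$R\ge\sqrt\eta-O(\eta),\qquad\|\pi\|_1\le R+O(\eta).$$

*Proof.* By Lemma 5.2, $R_A(s_0)\ge q_A(\mathbf 1_A)\ge k-o(1)\ge\sqrt{\eta_0}$. Since $s_m=N^{-3}$, (4.2) gives $R_A(s_m)=O(1/N)<\sqrt{\eta_m}$. Hence some $i<m$ has
$$R_A(s_i)\ge\sqrt{\eta_i},\qquad R_A(s_{i+1})<\sqrt{\eta_{i+1}}=\nu\eta_i,$$
where $\nu=\nu(b,\eta_i)$. The sets removed in Lemma 4.1 form a packing from $\mathcal K_A(s_{i+1})$ of value at least $\nu\,d(A\setminus U)$. Thus $d(A\setminus U)\le\eta$.

The function $R_A$ is nondecreasing and takes values in $[0,2k^2]$. So two consecutive volumes in Step 3 satisfy $R_A(t/\eta)\le R_A(t)+\eta$. Now apply (4.6) and Lemma 4.2. ∎

Fix this $i$, this packing $(\lambda_j,\varphi_j)_{j\ge1}$, its vector $p$, and this $\pi$. Note that $\|p\|_1=R$. Write $q=q_U$ and $W=W_U$.

### 5.4 The stopping point

If the local search travelled far, its recorded point would beat $\alpha$. So it must stop close to $x$.

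**Lemma 5.4 (Local optimality).** *Let $z$ be the final iterate of Step 4, and put $y=\mathbf 1_O-z$. Then*
$$\|z-x\|_1=o(1),\qquad\nabla\Phi(z)\cdot y=o(1),\qquad c(y)=O(\eta)+o(1).$$
*Every move $h$ at $z$ satisfies*
$$\nabla\Phi(z)\cdot h-q(h)\le6c(h)+N^{-8}\qquad\text{if }\|h\mathbf 1_U\|_1\le t/\eta,\tag{5.5}$$
$$\nabla\Phi(z)\cdot h\le6c(h)+O(N^{-4})\qquad\text{in all cases}.\tag{5.6}$$

*Proof.* Put $g=z-x$ and expand $F(x+\zeta g)$ in powers of $\zeta$. The terms of degree at least three total at most $2^k\zeta^3\|g\|_1$ in absolute value. The quadratic term is
$$-\zeta^2\sum_ew_e\sum_{\{u,v\}\subseteq e}g_ug_v\prod_{v'\in e\setminus\{u,v\}}(1-x_{v'}).$$
Pairs not contained in $U$ contribute at most $k\zeta^2\|g\mathbf 1_{V\setminus U}\|_1$ in absolute value. For the other pairs, Lemma 5.2 lets us replace the product by $(1-1/k)^{k-2}$ at total cost $o(1)$. Their sum is then $-\kappa\zeta^2q(g)$. Since $\kappa\ge1/2$,
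$$F(x+\zeta g)\ge\alpha+\kappa\zeta^2\big(\Phi(z)-c(g)\big)-o(1).$$
Each accepted move raises $\Phi$ by at least twice its cost, and $c$ is subadditive. Thus $\Phi(z)\ge2c(g)$. Assumption (5.1) now forces $c(g)=o(1)$, and so $\|g\|_1=o(1)$.

Use Lemma 5.2 and $|\partial_uF|\le d_u$ to obtain
$$\nabla\Phi(z)\cdot y=\frac{\nabla F(x)\cdot y}{\kappa\zeta}-2\langle g,Wy\rangle=o(1).$$
Also $\|y\|_1\le2k$ and $\|y\mathbf 1_{V\setminus U}\|_1\le d(A\setminus U)+o(1)$. These bound $c(y)$.

The stopping rule, (4.4), and (4.5) give (5.5). Every move has volume at most $2k$, so (5.5) applies to $N^{-4}h$. This gives (5.6). ∎

### 5.5 The gain exceeds the compensation

We build one move from each member of the packing. Apply Lemma 3.1 to $(\lambda_j,\varphi_j)$ with $X=O$, obtaining profiles $\xi_j$. Apply it again to the packing $(\lambda_j,(\varphi_j-\xi_j)_+)_{j\ge1}$ with $X=\bar O$, obtaining profiles $\xi'_j$. For $j\ge0$, put
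$$\mu_j=\xi_j+\xi_j',\qquad h_j=\tfrac12\mu_jy .$$
Each $h_j$ is a move at $z$. Since $\mu_j\ge0$ and $\sum_{j\ge0}\lambda_j\mu_j=2\cdot\mathbf 1$,
$$\sum_{j\ge0}\lambda_jh_j=y,\qquad\sum_{j\ge0}\lambda_jc(h_j)=c(y).\tag{5.7}$$
For $j\ge1$, the construction gives
$$\mu_j\ge\varphi_j\ \text{ on }O,\qquad\mu_j=\max(\varphi_j,\xi_j)\ \text{ on }\bar O.\tag{5.8}$$

Call $j\ge1$ *good* if $\|\mu_j\mathbf 1_U\|_1\le\|\varphi_j\|_1/\eta$. Inequality (5.5) applies to $h_j$ for every good $j$. The other indices carry little volume:
$$\sum_{j\ge1\text{ not good}}\lambda_j\|\varphi_j\|_1\le2\eta\,d(U)=O(\eta).\tag{5.9}$$

The next lemma is the main estimate. Up to a common factor, the gain is $2R$, while the prices limit the loss to $(2-1/k)R$.

**Lemma 5.5 (Average second-order gain).**
$$-\sum_{j\text{ good}}\lambda_jq(h_j)\ge\frac{R}{4k^3}-O(\eta)-o(1).$$

*Proof.* Put $y^\circ=\mathbf 1_O-\mathbf 1/k$. Lemmas 5.2 and 5.4 give $\|(y-y^\circ)\mathbf 1_U\|_1=o(1)$. For all $u,v$, we have $\sum_j\lambda_j\mu_j(u)\mu_j(v)\le4$. So replacing $y$ by $y^\circ$ changes the sum in the statement by $o(1)$.

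Fix a good $j$. Put
$$\mu_j^+=\mu_j\mathbf 1_{U\cap O},\qquad\mu_j^-=\mu_j\mathbf 1_{U\setminus O},\qquad X_j=\langle\varphi_j\mathbf 1_O,W\mu_j^-\rangle .$$
On $U$ we have $k\mu_jy^\circ=(k-1)\mu_j^+-\mu_j^-$. Expanding and using (5.8),
$$-k^2q(\mu_jy^\circ)\ge2(k-1)X_j-q(\mu_j^-)-(k-1)^2q(\mu_j^+).$$

By (5.8), the vector $\varphi_j\mathbf 1_O+\mu_j^-$ lies in $[0,1]^U$. It is at most $\mu_j$, so it belongs to $\mathcal K_U(t/\eta)$. It is also at most $\varphi_j+\xi_j\mathbf 1_{\bar O}$. The price inequality gives
$$2X_j+q(\mu_j^-)\le q(\varphi_j\mathbf 1_O+\mu_j^-)\le\langle\pi,\varphi_j+\xi_j\mathbf 1_{\bar O}\rangle .$$

Put $Y_j=\langle\varphi_j\mathbf 1_O,W\varphi_j\rangle$. Since $\mu_j^-\ge\varphi_j\mathbf 1_{\bar O}$, we have $X_j\ge Y_j-q(\mu_j^+)$. Combining the three inequalities,
$$-k^2q(\mu_jy^\circ)\ge2kY_j-\langle\pi,\varphi_j+\xi_j\mathbf 1_{\bar O}\rangle-(k^2+1)q(\mu_j^+).\tag{5.10}$$

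Sum (5.10) over the good indices with weights $\lambda_j$. We treat its three terms in order.

- Over all $j\ge1$, we have $\sum_j\lambda_jY_j=\langle p,\mathbf 1_O\rangle$. Also $Y_j\le\|\varphi_j\|_1$. By (5.4) and (5.9), the first term contributes at least $2R-O(\eta)-o(1)$.
- By (5.4) and Lemma 5.3, the prices total at most
$$\|\pi\|_1+\langle\pi,\mathbf 1_{\bar O}\rangle=(2-1/k)\|\pi\|_1+o(1)\le(2-1/k)R+O(\eta)+o(1).$$
- By (5.2), $\sum_j\lambda_jq(\mu_j^+)\le4q(\mathbf 1_O)=O(w(H_2))=o(1)$.

The total is at least $R/k-O(\eta)-o(1)$. Dividing by $4k^2$ proves the lemma. ∎

*Completion of Theorem 5.1.* Apply (5.5) to $h_j$ for good $j$, and (5.6) for all other $j\ge0$. Sum with weights $\lambda_j$, whose total is $O(N^3)$. By (5.7),
$$\nabla\Phi(z)\cdot y-\sum_{j\text{ good}}\lambda_jq(h_j)\le6c(y)+o(1).$$
Lemmas 5.3–5.5 turn this into $\sqrt\eta\le O(\eta)+o(1)$.

The implied constant depends only on $k$. So we can choose $\eta_0$ such that the $O(\eta)$ term is at most $\sqrt\eta/2$ for all $\eta\le\eta_0$. We then choose $\delta$ such that the $o(1)$ term is below $\sqrt{\eta_m}/2$. This contradiction refutes (5.1), and Step 5 returns the required basis. ∎

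## 6. A nearly linear exponent for graphs

For graphs, the difficult instances are nearly bipartite. We can then use pieces that keep almost all the edges and avoid the search over scales.

Write $\operatorname{cut}(S)$ for the weight of the edges with exactly one endpoint in $S$. In this section, implied constants are absolute unless a subscript shows otherwise.

**Theorem 6.1 (Cuts with linear rewards).** *There are constants $C,\delta_0>0$ with the following property. Given a weighted graph, a matroid of rank $r$, a vector $\ell\in\mathbb Q^V$, and $0<\delta\le\delta_0$, a deterministic algorithm finds a basis $S$ such that*
$$\ell(S)+\operatorname{cut}(S)\ge\ell(O)+(1/2+\delta)\operatorname{cut}(O)\quad\text{for every basis }O.$$
*Its running time is $\exp(O(r^{C\delta\log(1/\delta)}))(L/\delta)^{O(1)}$.*

Taking $\ell=0$ gives the statement for Max-Cut. For coverage, take $\ell=d$ and use $f(S)=(d(S)+\operatorname{cut}(S))/2$. Then
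$$f(S)\ge f(O)-(1/4-\delta/2)\operatorname{cut}(O)\ge(3/4+\delta/2)f(O),$$
which gives (1.2).

### 6.1 Overlapping pieces with short lists

Lemma 3.1 allows the pieces to overlap. We use this freedom to obtain pieces on which all nearly perfect cuts can be listed approximately.

**Lemma 6.2 (Fractional decomposition).** *Fix $\eta\in(0,1)$ and let $0<\epsilon<1/3$. Let $A$ be a nonempty set of at most $N$ vertices of positive degree, where $N\ge2$, and put $D=d(A)$. In time $\exp(O_\eta(N^{66\epsilon\ln(1/\epsilon)/\eta}))(LN/\epsilon)^{O(1)}$, one can find a list $\Gamma\subseteq\mathbb R^A$ and nonempty sets $P_j$ with weights $\lambda_j>0$ such that:*

1. *$\sum_j\lambda_j\mathbf 1_{P_j}=\mathbf 1_A$;*
2. *$\sum_{uv\subseteq A}w_{uv}\big(1-\sum_{j:\,u,v\in P_j}\lambda_j\big)=O(\sqrt\eta\,D)$;*
3. *if $\sigma\in\{-1,1\}^A$ and the edges $uv\subseteq A$ with $\sigma_u=\sigma_v$ have weight at most $\eta\epsilon D$, then $\sum_j\lambda_j\min_{g\in\Gamma}\|g-\sigma\mathbf 1_{P_j}\|_2^2=O(\eta D)$.*

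*Proof.* Put $a=\eta/\ln N$, $Q=N^2/\eta$, and $T=\lceil(32/a)\ln(1/\epsilon)\rceil$. We maintain nonzero vectors $\phi\ge0$ on $A$, called *pieces*, whose squares sum to $\mathbf 1_A$. For a piece, put $Z=\|\phi\|_2^2$, and let $\mu_u=d_u\phi_u^2/Z$ be a probability measure on its support. Its cost is
$$\sum_{uv\subseteq A}w_{uv}(\phi_u-\phi_v)^2+aZ\sum_u\mu_u\ln(1/\mu_u).$$

Start with the single piece $\mathbf 1_A$, whose cost is at most $\eta D$. The cost of a piece scales linearly with $\phi^2$. If there are more than $N$ pieces, their squares are linearly dependent. We then rescale them along a dependence until one vanishes, choosing a direction that does not raise the total cost. Thus we can keep at most $N$ pieces.

For a piece, define self-adjoint operators $\Delta_\pm$ on $L^2(\mu)$ by
$$\langle g,\Delta_\pm g\rangle_\mu=\frac1Z\sum_{uv\subseteq A}w_{uv}\phi_u\phi_v(g_u\pm g_v)^2 .$$
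Expand $(I+\Delta_\pm)^{-1}$ as a Neumann series around the diagonal. This shows that $(I+\Delta_-)^{-1}$ is entrywise nonnegative and dominates $(I+\Delta_+)^{-1}$ entrywise in absolute value. It also fixes constants, so it is a Markov operator.

*Splitting.* For a function $0\le\psi\le1/2$, replace $\phi$ by $\phi\psi$ and $\phi\psi'$, where $\psi'=\sqrt{1-\psi^2}$. The first part of the cost rises by
$$\sum_{uv\subseteq A}w_{uv}\phi_u\phi_v\big((\psi_u-\psi_v)^2+(\psi'_u-\psi'_v)^2\big)\le2Z\langle\psi,\Delta_-\psi\rangle_\mu .$$
The second part falls by $a\sum_{i=1}^2Z_i\,\mathrm{KL}(\mu_i\|\mu)$, where $Z_i,\mu_i$ belong to the new pieces and $\mathrm{KL}$ is relative entropy. This is at least
$$aZ\,\mathbb E_\mu[\psi^2]\,\ln\big(1/\mu(\operatorname{supp}\psi)\big).$$

Call $v$ *heavy* in the piece if $d_v\phi_v^2\ge D/Q$. For such a vertex, put
$$g_t=(I+\Delta_-)^{-t}\mathbf 1_{\{v\}}/\mu_v,\qquad n_t=\mathbb E_\mu g_t^2 .$$
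Then $0\le g_t\le Q$ and $\mathbb E_\mu g_t=1$. Since $g_{t-1}=g_t+\Delta_-g_t$, we have $n_{t-1}-n_t\ge2\langle g_t,\Delta_-g_t\rangle_\mu$.

The function $(g_t-n_t/4)_+$ has support of measure at most $4/n_t$ and second moment at least $n_t/2$. Its $\Delta_-$-form is at most that of $g_t$. Suppose that some $1\le t\le T$ satisfies
$$n_t\ge16,\qquad n_{t-1}\le n_t\big(1+\tfrac a8\ln n_t\big).\tag{6.1}$$
Splitting with $\psi=(g_t-n_t/4)_+/(2Q)$ then lowers the cost by at least
$$\frac Z{4Q^2}\Big(\frac a4n_t\ln n_t-(n_{t-1}-n_t)\Big)\ge\frac{aZ}{Q^2}\ge\frac{aD}{Q^3}.$$

After polynomially many splits, (6.1) fails for every heavy vertex of every piece. Since $\frac a8\ln Q\le1$, we then have $\ln n_{t-1}\ge(1+a/16)\ln n_t$ whenever $n_t\ge16$. The sequence $n_t$ is nonincreasing and $n_0\le Q$, so
$$n_T\le16Q^\epsilon.\tag{6.2}$$

*Lists.* Let $J(t)=1/(1+(t/\epsilon)^T)$. For $t\ge0$,
$$0\le J(t)\le\Big(\frac{1+\epsilon}{1+t}\Big)^T,\qquad(1-J(t))^2\le t/\epsilon .$$
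Let $\Pi$ be the projection onto the heavy coordinates, and put $K=\Pi J(\Delta_+)$. This operator is a contraction. Evaluate its adjoint on the orthonormal basis $\mathbf 1_{\{v\}}/\sqrt{\mu_v}$. Entrywise domination and (6.2) bound its Hilbert–Schmidt norm:
$$\|K\|_{\mathrm{HS}}^2\le(1+\epsilon)^{2T}\sum_{v\text{ heavy}}16Q^\epsilon\mu_v=O_\eta\big(N^{66\epsilon\ln(1/\epsilon)/\eta}\big).$$
At most $\|K\|_{\mathrm{HS}}^2/\eta$ singular values exceed $\sqrt\eta$. List a $\sqrt\eta$-net of the unit ball in the span of their left singular vectors. The list has the required size. For every sign vector $\sigma$, it contains a vector $g_\phi$ within $2\sqrt\eta$ of $K\sigma$ in $L^2(\mu)$. Moreover,
$$\mathbb E_\mu(\sigma-K\sigma)^2\le\mu(\text{not heavy})+\langle\sigma,\Delta_+\sigma\rangle_\mu/\epsilon .$$
Multiply by $Z$ and sum over the pieces. The first terms total at most $N^2D/Q=\eta D$. Since $\sum_\phi\phi_u\phi_v\le1$, the second terms total at most $4\eta D$ under the hypothesis of part 3. Hence
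$$\sum_\phi\|\phi\,(\sigma-g_\phi)\|_2^2=O(\eta D).\tag{6.3}$$

*Level sets.* Let the $P_j$ be the nonempty sets $\{\phi^2>t\}$, for all pieces and all $t\ge0$. Weight each by the length of its interval of thresholds. Let $\Gamma$ consist of the listed vectors of each piece restricted to its level sets. Integration over $t$ gives part 1 and turns (6.3) into part 3. For an edge $uv$,
$$1-\sum_{j:\,u,v\in P_j}\lambda_j=\frac12\sum_\phi|\phi_u^2-\phi_v^2|\le\Big(\sum_\phi(\phi_u-\phi_v)^2\Big)^{1/2}.$$
The total cost is at most $\eta D$, so Cauchy–Schwarz gives part 2. ∎

### 6.2 The algorithm

We write the objective as a concave part plus a convex part. Each listed vector linearizes the convex part, and a concave program then chooses the compensation.

Put $E_\pm(h)=\sum_{uv}w_{uv}(h_u\pm h_v)^2$, so that $E_+(h)+E_-(h)=2\|h\|_2^2$. Fix a small absolute constant $\eta>0$. For the rest of this section, let
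$$G(z)=(\ell+d)\cdot z-\tfrac12E_+(z),\qquad F=G+\tfrac12E_-,\qquad\Phi=F-\eta E_- .$$
Then $F$ is the multilinear extension of $\ell+\operatorname{cut}$. The function $G$ is concave, and $G(\mathbf 1_O)=\ell(O)+\operatorname{cut}(O)/2$. Define
$$\Psi(h,g)=-\tfrac12E_+(h)+(\tfrac12-\eta)\big(E_-(h)-E_-(h-g)\big).$$
This function is concave in $h$. For every $g$,
$$\Phi(z+h)-\Phi(z)\ge\nabla\Phi(z)\cdot h+\Psi(h,g).$$

Let $O$ maximize the right side of Theorem 6.1. If $\operatorname{cut}(O)=0$, a greedy basis for $\ell$ suffices, so we include that basis as a candidate. Otherwise we try polynomially many common scalings of $w$ and $\ell$ by powers of two and keep the best output. We may thus assume $1\le\operatorname{cut}(O)\le2$.

> **Algorithm 2: local search with listed cuts**
>
> 1. Find $x\in B(M)$ with $G(x)\ge\max_{B(M)}G-\delta$. Put $A=\{u:d_u>0,\ 1/4\le x_u\le3/4\}$ and $N=4r$. If $A$ is empty, round $x$ and stop.
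> 2. Apply Lemma 6.2 with $\epsilon=\delta/\eta^3$.
> 3. Start at $z=x$. For each $g\in\frac14\Gamma\cup\{0\}$, maximize $\nabla\Phi(z)\cdot h+\Psi(h,g)$ over moves $h$, to accuracy $\iota=\eta^2/N$. If a value of at least $\iota$ is found, replace $z$ by $z+h$ and repeat. Make at most $\lceil1/\iota\rceil$ moves.
> 4. Round the better of $x$ and $z$ under $F$.

Take $\delta_0=\eta^4$. Since $|A|\le4r$, Lemma 6.2 gives the claimed running time.

### 6.3 The gain on a nearly perfect cut

As in Section 5, failure forces a rigid structure, and that structure supplies an improving move.

*Proof of Theorem 6.1.* Let $z$ be the final iterate, and suppose the guarantee fails. Then $F(x)$ and $F(z)$ are both less than $G(\mathbf 1_O)+2\delta$. On the other hand,
$$\Phi(z)\ge\Phi(x)\ge\max G-\delta\ge G(\mathbf 1_O)-\delta .$$
So $\Phi$ rose by at most $3\delta$, and Step 3 stopped before its move limit. Thus
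$$\nabla\Phi(z)\cdot h+\Psi(h,g)\le2\iota\tag{6.4}$$
for all moves $h$ and all $g\in\frac14\Gamma\cup\{0\}$.

Put $y=\mathbf 1_O-z$. The same bounds give $E_-(z)\le3\delta/\eta$. They also show that $G(z)$ and $G(\mathbf 1_O)$ are within $O(\delta/\eta)$ of $\max G$. At the midpoint of $z$ and $\mathbf 1_O$, the value of $G$ exceeds their average by $E_+(y)/8$. Hence $E_+(y)=O(\delta/\eta)$. These two energy bounds give
$$\sum_ew_e\sum_{u\in e}\big(z_u-|e\cap O|/2\big)^2=O(\delta/\eta).\tag{6.5}$$
The same argument proves (6.5) for $x$.

Call an edge *regular* if it lies inside $A$ and is cut by $O$. By (6.5) for $x$, the nonregular edges that meet $A$ or are cut by $O$ have weight $O(\delta/\eta)$. So the regular edges have weight at least $1-O(\delta/\eta)$, and $1\le d(A)=O(1)$.

Put $\sigma=(2\cdot\mathbf 1_O-\mathbf 1)\mathbf 1_A$. For small $\eta$, this vector satisfies the hypothesis of part 3 of Lemma 6.2. On regular edges, and on uncut edges disjoint from $A$, each endpoint has $y_u-\sigma_u/2=|e\cap O|/2-z_u$. Hence
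$$\|y-\sigma/2\|_2^2=O(\delta/\eta),\qquad\|y\|_2=O(1).\tag{6.6}$$
Concavity of $G$ and Cauchy–Schwarz now give
$$\nabla\Phi(z)\cdot y\ge G(\mathbf 1_O)-G(z)-\sqrt{E_-(z)E_-(y)}\ge-O(\eta).\tag{6.7}$$

Apply Lemma 3.1 to $(\lambda_j,\mathbf 1_{P_j})$ once with $X=O$ and once with $X=\bar O$, and average the profiles. We obtain moves $h_j$ with $\sum_{j\ge0}\lambda_jh_j=y$ and $|h_0|\le|y|$. For $j\ge1$,
$$h_j=\tfrac12(\mathbf 1_{P_j}+\psi_j)y,$$
where $(\lambda_j,\psi_j)$ is a packing. Let $g_j\in\frac14\Gamma$ be nearest to $g_j^\circ=\sigma\mathbf 1_{P_j}/4$.

Inequality (6.4) for $(\eta h_0,0)$ gives $\nabla\Phi(z)\cdot h_0\le O(\eta)$. Add (6.4) for the pairs $(h_j,g_j)$, using $\sum_{j\ge1}\lambda_j\le N$. With (6.7), this yields
$$\sum_{j\ge1}\lambda_j\Psi(h_j,g_j)\le O(\eta).\tag{6.8}$$

We now bound this sum from below. Replace $g_j$ by $g_j^\circ$, and $h_j$ by $g_j^\circ+\sigma\psi_j/4$. By (6.6) and Lemma 6.2, the squared norms of these changes have $\lambda$-weighted sum $O(\eta)$. The squared norms of the vectors themselves have weighted sum $O(1)$. Since $\Psi$ is a bounded quadratic form, Cauchy–Schwarz shows that the sum in (6.8) changes by $O(\sqrt\eta)$. Replacing $\frac12-\eta$ by $\frac12$ in $\Psi$ changes it by a further $O(\eta)$.

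With that coefficient and $h=g+g'$, the form equals
$$-2\sum_{uv}w_{uv}(g_ug_v+g_ug'_v+g'_ug_v)-\tfrac12E_+(g').$$
Here $g=\sigma\mathbf 1_{P_j}/4$ and $g'=\sigma\psi_j/4$. A regular edge has $\sigma_u\sigma_v=-1$, so it contributes at least
$$w_{uv}\Big(\tfrac18\mathbf 1[u,v\in P_j]-\tfrac1{32}\big(\psi_j(u)+\psi_j(v)\big)\Big).$$
Edges disjoint from $A$ contribute zero. After summation over $j$, the remaining edges contribute $O(\delta/\eta)$ in absolute value.

By part 2 of Lemma 6.2 and $\sum_j\lambda_j\psi_j\le\mathbf 1$, the sum in (6.8) is therefore at least $\frac18-\frac1{16}-O(\sqrt\eta)$. For a sufficiently small constant $\eta$, this contradicts (6.8). ∎

## 7. Exact input and numerical error

The theorems concern rational input and bit complexity. All iterates lie exactly in $B(M)$, so no feasibility repair is needed.

In Algorithm 1, the vectors of $\Theta$ are rational of polynomial length, and Steps 3 and 4 solve exact linear programs. In Step 4, the current iterate enters only the objective and the right-hand side. A vertex solution therefore adds only polynomially many bits to the common denominator in each iteration.

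In Algorithm 2, we decompose each iterate into bases [17] and round the convex coefficients to polynomially many bits. This costs less than $\iota/2$ per move and affects only constants.

In Lemma 6.2, we store the squares of the pieces as dyadic vectors with exact sum $\mathbf 1_A$. The cost is Hölder continuous in these squares, so rounding to polynomially many bits loses less than half the progress of a split. Square roots, logarithms, and a singular value decomposition of $K$ are computed with exponentially small error. Test (6.1) and the singular value threshold tolerate a small relative error, and no spectral gap is required.

## 8. Conclusion

For every frequency $k$ and every matroid, the ratio $1-(1-1/k)^k$ can be exceeded by a constant in time $\exp(r^\beta)$ times a polynomial, however small $\beta>0$ is. For edge coverage and for Max-Cut over bases, a gain of $\delta$ needs only the exponent $\beta=O(\delta\log(1/\delta))$. In both proofs, fractional exchange turns local pieces of an optimal basis into feasible moves whose gain exceeds the loss from compensation.

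We do not prove a fixed gain in polynomial time, a lower bound on the exponent, or a polynomial dependence of the gain on $\beta$ for $k\ge3$.
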